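# Does Early Calibration Survive Nonlinear Dynamics? Critical Sensor Order, Minimax Rates, and Total Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

When a nuisance evolves by linear diffusion, measuring it before acquisition at information level $m$ adds only $m^{-1}$ to the minimax risk for the target, whatever the smoothing order of the sensor. How far does this extend to reaction–diffusion? We study $\dot h+(I-\Delta)^{\nu/2}h=\Phi(h)$, $0<\nu\le2$, on the $d$-dimensional Neumann cube, with an unrestricted initial state, linear sensors and Gaussian white noise. Put $q=d+2s$, where $s$ is the order of the calibration sensor. For every nonconstant $\Phi\in C_b^\infty$, the early-calibration risk over a Sobolev ellipsoid is at least of order $r_n\vee m^{-1}\vee(m\log m)^{-2\nu/q}$, where $r_n$ is the nuisance-free rate. A renormalized evolution equation attains this order when the smoothing order of the target operator exceeds that of the acquisition sensor by less than $\nu$. For Lipschitz reactions with unequal slopes at $\pm\infty$ and $q\ge2\nu$, the minimax risk at every budget equals the risk of ignoring the data. If the acquisition sensor meets the same threshold, this holds for every finite calibration schedule that misses the acquisition time. Both failures occur in models all of whose linearizations attain the linear rate with a common constant.

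## 1 Introduction

An evolving nuisance can be measured in advance, propagated to the time of acquisition, and subtracted. For linear diffusion this works very well, because the flow erases the fine detail that a smoothing sensor misses. Anonymous (2026, Theorem 4.1) proves that any fixed head start makes the cost of calibration parametric, for every sensor order and with no bound on the nuisance. Appendix A of that paper derives the local Gaussian limit of a reaction–diffusion model and leaves open whether the minimax rates carry over. We find the threshold beyond which the early-calibration rate does not.

We combine the semilinear dynamics of that appendix, with constant coefficients and no forcing, with the linear sensors of the timing theorem. Let $L=(I-\Delta)^{1/2}$ on $D=(0,1)^d$ with Neumann conditions, and consider

$$\dot h_t+L^\nu h_t=\Phi(h_t),\qquad h_0=b\in L^2(D), \tag{1.1}$$

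$$Y=L^{-\alpha}x+L^{-s_Y}h_{t_a}+n^{-1/2}\varepsilon,\qquad Z=L^{-s_Z}h_\tau+m^{-1/2}\xi. \tag{1.2}$$

The target is $x$ and the nuisance is $b$. The reaction $\Phi:\mathbb R\to\mathbb R$ is known, and $\varepsilon,\xi$ are independent standard white noises. Calibration is *early* if $\tau<t_a$.

The mechanism behind our results is as follows. An oscillation of frequency $K$ lives for a time $K^{-\nu}$. During that time the reaction converts part of it into a shift of the spatial mean, which persists. The shift depends on the distribution of the local amplitude of the oscillation. The sensor cannot determine that distribution once $K^{d+2s_Z}$ exceeds a large multiple of $m\log m$.

**Contributions.** (i) For every nonconstant $\Phi\in C_b^\infty$, the early-calibration risk contains the additional term $(m\log m)^{-2\nu/(d+2s_Z)}$. When $\alpha-s_Y<\nu$ we match the lower bound, logarithm included (Theorem 3.1). Early calibration can therefore be polynomially worse than on-time calibration (Corollary 3.2).

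(ii) For Lipschitz reactions with unequal asymptotic slopes and $\alpha-s_Y<\nu$, early calibration obeys a dichotomy. The linear rate holds if $d+2s_Z<2\nu$, and otherwise the data have no minimax value. When both sensors reach the threshold, no finite schedule helps unless it contains $t_a$ itself (Proposition 4.1, Theorem 4.2).

(iii) Efficient information detects neither effect. If $\Phi$ is continuously differentiable, $s_Z<\nu$ and $\alpha-s_Y<\nu$, every linearized early experiment attains the linear rate, uniformly over reference trajectories (Proposition 2.2).

**Related work.** The closest result is the linear timing theorem of Anonymous (2026). Its nonlinear statements are local and finite-dimensional, so our results do not contradict them. Nickl (2024) obtains parametric rates for reaction–diffusion states from regular initial data observed over a time interval. Nickl & Paternain (2021) study a PDE problem in which such rates fail because the information degenerates. Here it does not degenerate, as in the examples of Ritov & Bickel (1990).

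Our lower bounds use two product priors that Gaussian noise makes indistinguishable. This method, and the effective sample size $m\log m$, come from the estimation of nonsmooth functionals (Lepski, Nemirovski & Spokoiny, 1999; Han, Jiao & Mukherjee, 2020). The transfer of high frequencies to low ones is the mechanism of norm inflation (Bourgain & Pavlović, 2008). Chevyrev (2022) uses it to inflate the spatial mean of a nonlinear heat flow with Gaussian data. Our construction also makes the transfer undetectable and, for linearly growing reactions, lets it produce any prescribed continuous jump.

The upper bound uses Kolmogorov's inverse-heat debiasing with a Fourier cutoff, as developed by Zhou & Li (2019). Placing it inside an evolution equation follows Wick renormalization (Da Prato & Debussche, 2003; Hairer & Shen, 2016). We let the cutoff vary in time, which keeps the equation stable while attaining the optimal bias.

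## 2 The semilinear experiment and its local information

### 2.1 Formulation and reduction to the earliest state

Write $H=L^2(D)$. The eigenfunctions $e_k$, $k\in\mathbb N_0^d$, of $L$ are normalized products of cosines, with eigenvalues $\lambda_k=(1+\pi^2|k|^2)^{1/2}$. In particular $L$ fixes the constants. Throughout, $0<\nu\le2$, the parameters $\alpha,s_Y,s_Z,t_a,\tau$ are nonnegative, and $\Phi$ is Lipschitz. Let $P_t=e^{-tL^\nu}$, and let $h_t=S_tb$ be the mild solution

$$h_t=P_tb+\int_0^tP_{t-r}\Phi(h_r)\,dr .$$

For $\beta,R>0$ define

$$\mathcal X_\beta(R)=\{x:\|L^\beta x\|\le R\},\qquad \mathcal R_{n,m}=\inf_{\widehat x}\ \sup_{x\in\mathcal X_\beta(R),\,b\in H}\mathbb E\|\widehat x-x\|^2,$$

and set

$$r_n=n^{-2\beta/(2\beta+2\alpha+d)},\qquad q_Y=d+2s_Y,\qquad q_Z=d+2s_Z,\qquad \gamma=\alpha-s_Y .$$

The estimator $\widehat x=0$ gives $\mathcal R_{n,m}\le R^2$. Rates are stated as $n,m\to\infty$ with no relation between the budgets. Constants may depend on all other parameters.

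**Lemma 2.1 (The earliest state is unrestricted).** *For every $t\ge0$, $S_t(H)$ is dense in $H$. Consequently the minimax risk is unchanged if the state at the earliest observation time ranges over all of $H$.*

Fabre, Puel & Zuazua (1995) proved this density property for semilinear heat equations. Appendix A gives a proof in our setting. By the same continuity argument, restricting $b$ to smooth functions does not change the risk.

### 2.2 Every linearization attains the linear rate

Suppose $\Phi\in C^1$. For a reference trajectory $h^0$, let $\mathsf U(t,r)$ be the propagator of $\dot w+L^\nu w=\Phi'(h^0_t)w$. Linearizing (1.2) gives a two-channel experiment with unrestricted nuisance and nuisance scores

$$\mathsf B=L^{-s_Y}\mathsf U(t_a,0),\qquad \mathsf C=L^{-s_Z}\mathsf U(\tau,0).$$

**Proposition 2.2 (Uniformly parametric local calibration).** *Let $\Phi\in C^1$ be Lipschitz, and let $\tau<t_a$, $s_Z<\nu$ and $\gamma<\nu$. Then $\mathsf B=\mathsf R\mathsf C$ for a bounded operator $\mathsf R$ with $\|L^\alpha\mathsf R\|_{\rm HS}\le C$. The linearized experiment has minimax risk at most $C(r_n+m^{-1})$. The constants do not depend on $h^0$.*

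In the terminology of Anonymous (2026), no reference trajectory has structural loss, and the transferred calibration variance is uniformly summable.

## 3 Bounded reactions and auxiliary sample complexity

### 3.1 The minimax rate

Write $C_b^\infty$ for the functions that are bounded together with all their derivatives.

**Theorem 3.1 (Early calibration with a bounded reaction).** *Let $\Phi\in C_b^\infty(\mathbb R)$ be nonconstant, and let $\tau<t_a$ and $\gamma<\nu$. Then*

$$\mathcal R_{n,m}\asymp r_n\ \vee\ m^{-1}\ \vee\ (m\log m)^{-2\nu/q_Z}. \tag{3.1}$$

*The lower bound holds for every $\gamma$.*

The linear rate therefore survives for all budget sequences exactly when $q_Z\le2\nu$. For the heat equation it fails in one dimension when $s_Z>3/2$, and with an ideal sensor when $d\ge5$. The size and shape of $\Phi$ affect only the constants.

The hard states have bounded norm at time $\tau$. For $\tau=0$ the theorem thus also holds under a constraint $\|b\|\le\rho$, once $\rho$ exceeds a constant depending on $\Phi$. Appendices B–D contain the proof.

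### 3.2 A renormalized forecast

Put $T=t_a-\tau$ and measure time from $\tau$. The linear forecast $X_t=L^{s_Z}P_tZ$ has a known pointwise variance $v_t(y)$, which satisfies

$$v_t(y)\le\bar v_t:=C_0m^{-1}t^{-q_Z/\nu},\qquad 0<t\le T.$$

Fix an even $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$. Let $k_{B,v}$ be the kernel on $\mathbb R$ with Fourier transform $\chi(\omega/B)e^{v\omega^2/2}$. For a small fixed $\eta>0$, define

$$B_t^2=\frac{\eta\log(eT/t)}{\bar v_t},\qquad \Psi_t(y,\cdot)=\Phi*k_{B_t,v_t(y)},$$

and solve

$$\widehat h_t=X_t+\int_0^tP_{t-r}\Psi_r(\cdot,\widehat h_r)\,dr. \tag{3.2}$$

The estimator of $x$ is a spectral cutoff of $L^\alpha(Y-L^{-s_Y}\widehat h_T)$.

The exponential multiplier undoes the averaging of $\Phi$ by the noise. The logarithm in $B_t$ produces the logarithm in (3.1). Its cost is a Lipschitz constant of order $t^{-\eta}$, which is integrable.

### 3.3 Budgets and timing

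Under the assumptions of Theorem 3.1, the calibration budget needed to reach the nuisance-free rate is

$$m_{\rm crit}(n)\asymp\begin{cases}r_n^{-1},&q_Z\le2\nu,\\ r_n^{-q_Z/(2\nu)}/\log n,&q_Z>2\nu.\end{cases}$$

For linear dynamics the first line applies to every sensor.

**Corollary 3.2 (Earlier can be worse).** *Let $\Phi\in C_b^\infty$ be nonconstant, $s_Y=s_Z$, $m=n$, and $\nu/q_Z<\beta/(2\beta+2\alpha+d)$. The risk is $O(r_n)$ at $\tau=t_a$. At each fixed $\tau<t_a$ it exceeds $r_n$ by a positive power of $n$.*

Indeed, at $\tau=t_a$ the difference $Y-Z$ is free of the nuisance, while the lower bound in (3.1) applies at earlier times.

For example, take $d=1$, $\nu=2$, $s_Y=s_Z=7/4$, $\alpha=0$ and $\beta=5$. On-time calibration attains $n^{-10/11}$. By Proposition 2.2, so does every linearized early experiment. The actual early rate is $(n\log n)^{-8/9}$.

## 4 Linearly growing reactions and total loss

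Boundedness of $\Phi$ limits what a short-lived oscillation can do. We now drop it. Below the threshold nothing changes.

**Proposition 4.1 (Subcritical sensors).** *If $\Phi$ is Lipschitz, $\tau<t_a$, $\gamma<\nu$ and $q_Z<2\nu$, then $\mathcal R_{n,m}\asymp r_n\vee m^{-1}$.*

At and above the threshold, consider Lipschitz reactions for which

$$\ell_\pm=\lim_{a\to\pm\infty}\Phi(a)/a\quad\text{exist and}\quad \ell_+\ne\ell_- . \tag{4.1}$$

Every nonzero multiple of $\sqrt{1+a^2}$ or $\log(1+e^a)$ qualifies, however small. We allow several independent calibration channels $Z_j=L^{-s_Z}h_{\tau_j}+m_j^{-1/2}\xi_j$.

**Theorem 4.2 (Total loss away from the acquisition time).** *Let $\Phi$ be Lipschitz and satisfy (4.1). Take finitely many distinct calibration times, none equal to $t_a$. Assume $q_Z\ge2\nu$ if some $\tau_j<t_a$, and $q_Y\ge2\nu$ if some $\tau_j>t_a$. Then, for all finite positive budgets $n,m_1,m_2,\dots$, the minimax risk equals $R^2$.*

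Take two equal sensors at or above the threshold and one calibration. At $\tau=t_a$, subtraction gives risk $O(r_{n\wedge m})$. At every other time the risk is $R^2$. This applies to the one-dimensional heat equation with sensor order at least $3/2$, and to ideal sensors when $d\ge2\nu$. For $\Phi\in C^1$, $\gamma<\nu$ and $\nu-d/2\le s_Z<\nu$, total loss coexists with the uniform local bound of Proposition 2.2.

The proof shows that the state can make an essentially arbitrary jump immediately after a measurement, without the measurement revealing which jump is coming.

**Proposition 4.3 (Hidden jumps).** *Let $\Phi$ be Lipschitz and satisfy (4.1). Fix $s\ge0$ with $d+2s\ge2\nu$, numbers $\sigma,T>0$, and $b_1,\dots,b_p\in C(\overline D)$. There are random elements $U_i^{(J)}$ of $H$, independent of $\xi$, such that as $J\to\infty$:*

*(i) the total variation distances between the laws of $L^{-s}U_i^{(J)}+\sigma\xi$, $1\le i\le p$, tend to zero;*

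*(ii) $\mathbb E\|S_T(c+U_i^{(J)})-S_T(c+b_i)\|\to0$ for every $i$ and every $c\in H$.*

Appendix E superposes many frequency scales, which is what covers the equality case $d+2s=2\nu$.

## 5 Conclusion

In the model (1.1)–(1.2), the parametric cost of early calibration has a threshold at $d+2s_Z=2\nu$. Above it, every nonconstant reaction in $C_b^\infty$ imposes a slower polynomial cost. At and above it, a Lipschitz reaction with unequal asymptotic slopes removes all minimax value. Uniform bounds on the linearized experiments exclude neither outcome.

Our upper bounds for early calibration require $\alpha-s_Y<\nu$, and the analysis uses constant coefficients and linear sensors. We do not determine the late-calibration or multiple-channel rates for bounded reactions.

## A Reductions and linearized experiments

Let $\ell$ be the Lipschitz constant of $\Phi$. The map $S_t$ is $e^{\ell t}$-Lipschitz on $H$. Constant states stay constant and solve $\dot c=-c+\Phi(c)$. For $a\ge0$ and $t$ in a bounded interval, the explicit spectrum gives

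$$\|L^aP_t\|\le Ct^{-a/\nu},\qquad \|L^aP_t\|_{\rm HS}^2\le Ct^{-(d+2a)/\nu}. \tag{A.1}$$

The total variation distance between two standard Gaussian shifts is at most the distance between their means. Hence, at fixed budgets, the law of the data is Lipschitz in total variation as a function of the earliest observed state.

*Proof of Lemma 2.1.* Fix $t>0$ and $u\in H$. Choose a point $a_0$ at which $\Phi$ is differentiable, and write $\Phi(a)=\Phi(a_0)+\phi(a)(a-a_0)$ with $\phi$ continuous and $|\phi|\le\ell$. Let $\mathcal V$ be the ball of radius $\ell$ in $L^\infty((0,t)\times D)$. It is convex, and compact and metrizable in the weak-$*$ topology. For $V\in\mathcal V$ consider

$$\dot w+L^\nu w=V(w-a_0)+\Phi(a_0),\qquad w_0=b,$$

and write $w_t=\mathsf U_Vb+g_V$ with $\mathsf U_V$ linear.

Suppose $V_j\to V$ in $\mathcal V$ and $b_j\rightharpoonup b$. Then the solutions converge strongly, both in $L^2(0,t;H)$ and at time $t$. Indeed, the free parts $P_\cdot b_j$ do so because $P_r$ is compact for $r>0$. The Duhamel map is compact from $L^2(0,t;H)$ to $C([0,t];H)$, and every limit point solves the limiting equation. It follows that $\mathsf U_V$ and $g_V$ are norm continuous in $V$.

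We use backward uniqueness (Lions & Malgrange, 1960): a solution of $\dot w+L^\nu w=Vw$, with $V$ bounded, that vanishes at the final time vanishes identically. The adjoint $\mathsf U_V^*$ is the propagator for the time-reversed potential, so it is injective. For $\epsilon>0$ set

$$b_\epsilon(V)=\mathsf U_V^*(\mathsf U_V\mathsf U_V^*+\epsilon)^{-1}(u-g_V).$$

The corresponding solution $w^V$ satisfies

$$\|w^V_t-u\|=\|\epsilon(\mathsf U_V\mathsf U_V^*+\epsilon)^{-1}(u-g_V)\|.$$

This quantity is continuous in $V$ and decreases to zero as $\epsilon\downarrow0$. By Dini's theorem the convergence is uniform on $\mathcal V$.

For each $\epsilon$, the map $V\mapsto\phi(w^V)$ is continuous from $\mathcal V$ to itself. It has a fixed point by the Schauder–Tychonoff theorem, and at that point $w^V$ solves (1.1). This proves density.

Finally, estimators may be projected onto $\mathcal X_\beta(R)$, which makes the loss bounded. The risk of each estimator is then continuous in the earliest state, so its supremum over a dense set equals its supremum over $H$. ∎

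Let $\Pi_n$ project onto the modes with $\lambda_k\le n^{1/(2\beta+2\alpha+d)}$.

**Lemma A.1.** *Let $\tau<t_a$. Then $\mathcal R_{n,m}\gtrsim r_n\vee m^{-1}$. For any statistic $\widehat h$ of $Z$,*

$$\mathcal R_{n,m}\lesssim r_n+\sup_b\mathbb E\|L^\gamma(\widehat h-h_{t_a})\|^2 .$$

*Proof.* Fixing $b$ leaves the classical inverse problem, whose minimax risk has order $r_n$ (Cavalier, 2008).

Next take the constant states $u\in\{0,m^{-1/2}\}$ at time $\tau$, and set $x=S_T0-S_Tu$ with $T=t_a-\tau$. The acquisition means agree, and the calibration laws have Kullback–Leibler divergence $1/2$. The scalar flow is bi-Lipschitz, so the two targets are admissible for large $m$ and are at distance of order $m^{-1/2}$. Le Cam's two-point bound gives $m^{-1}$.

For the upper bound, $\widehat x=\Pi_nL^\alpha(Y-L^{-s_Y}\widehat h)$ has error

$$-(I-\Pi_n)x+n^{-1/2}\Pi_nL^\alpha\varepsilon+\Pi_nL^\gamma(h_{t_a}-\widehat h).$$

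The first two terms have mean square $O(r_n)$. ∎

*Proof of Proposition 2.2.* The potential is bounded by $\ell$. By Duhamel's formula and (A.1), $L^a\mathsf U(t,r)$ is bounded for $a<\nu$ and fixed $t>r$, uniformly in $h^0$. Applying this to the adjoint gives the same bound for $\mathsf U(t,r)L^a$.

Set $\mathsf R=L^{-s_Y}\mathsf U(t_a,\tau)L^{s_Z}$. Choose an integer $p>d/\nu$ and cut $[\tau,t_a]$ into $p+2$ equal pieces. In $L^\alpha\mathsf R=L^\gamma\mathsf U(t_a,\tau)L^{s_Z}$, the two outer propagators absorb $L^\gamma$ and $L^{s_Z}$. Each of the $p$ inner ones is $L^{-\nu/2}$ times a uniformly bounded operator, and $L^{-\nu/2}$ lies in the Schatten class of order $2p$. Hölder's inequality for Schatten norms bounds $\|L^\alpha\mathsf R\|_{\rm HS}$.

The estimator $\Pi_nL^\alpha(Y-\mathsf RZ)$ is free of the nuisance and has the stated risk. ∎

## B Forecasting and the upper bounds

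Measure time from $\tau$, and write $T=t_a-\tau$, $s=s_Z$, $q=q_Z$ and $\sigma=m^{-1/2}$. For a random element of $H$ put $\|\cdot\|_*=(\mathbb E\|\cdot\|^2)^{1/2}$.

We have $X_t=P_th_0+\zeta_t$, where $\zeta_t=\sigma L^sP_t\xi$. Since $|e_k|\le2^{d/2}$, (A.1) gives $v_t(y)=\mathbb E\zeta_t(y)^2\le\bar v_t$. By Lemma A.1, the upper bound in Theorem 3.1 follows from

$$\|L^\gamma(\widehat h_T-h_T)\|_*\lesssim E_m:=\sigma+t_m,\qquad t_m=(m\log m)^{-\nu/q}, \tag{B.1}$$

uniformly in $h_0\in H$.

*Choice of exponents.* If $q\le2\nu$, put $\theta=1$. Otherwise take $\theta<1$ slightly larger than $2\nu/q$. Since $2s<q$, in both cases we have

$$\theta s<\nu,\qquad \theta q<3\nu,\qquad \sigma^\theta\lesssim E_m .$$

Fix $0<\eta<\min\{1/4,\,1-\theta s/\nu\}$.

*The renormalized reaction.* Rescaling and the inequality $\|k\|_{L^1}\le C\|\widehat k\|_{H^1}$ give $\|k_{B,v}\|_{L^1}\le Ce^{vB^2}$. Therefore

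$$|\Psi_t(y,a)|+|\partial_a\Psi_t(y,a)|\le Ct^{-\eta}. \tag{B.2}$$

Picard iteration for $\widehat h-X$ in $C([0,T];H)$ now gives a unique solution of (3.2), measurable in $Z$.

Averaging over $N(0,v)$ multiplies Fourier transforms by $e^{-v\omega^2/2}$. Suppressing $y$, we obtain

$$\Psi_r(h_r+\zeta_r)=\Phi(h_r)+\varrho_r+\Xi_r,\qquad \varrho_r=(\Phi*k_{B_r,0}-\Phi)(h_r),\qquad \mathbb E\,\Xi_r=0. \tag{B.3}$$

*Bias.* The kernel $k_{B,0}$ is even and has integral one. Its $L^1$ norm is constant and its second absolute moment is $CB^{-2}$. Hence $|\varrho_r|\le C\min(1,B_r^{-2})$, and

$$\int_0^T\|\varrho_r\|\,dr\lesssim\int_0^T\min\Big\{1,\frac{\sigma^2r^{-q/\nu}}{\log(eT/r)}\Big\}\,dr\lesssim E_m. \tag{B.4}$$

To check the last step when $q\le\nu$, split the integral at $\sigma^2$, which gives $O(\sigma^2\log m)$. When $q>\nu$, split it at $t_m$, which gives $O(t_m+\sigma^2t_m^{1-q/\nu}/\log m)=O(t_m)$.

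*Fluctuation.* By (B.2),

$$\|\Xi_r\|_*\le Cr^{-\eta}\min(1,\bar v_r^{1/2}). \tag{B.5}$$

We also use the Gaussian Poincaré inequality $\operatorname{Var}G(\xi)\le\mathbb E\|\nabla G(\xi)\|^2$. The gradient of $\langle\Xi_r,e_k\rangle$ with respect to $\xi$ is $\sigma L^sP_r[e_k\,\partial_a\Psi_r(h_r+\zeta_r)]$. Its norm is at most $C\sigma r^{-s/\nu-\eta}$. Summing over $k$ yields

$$\|P_{t-r}\Xi_r\|_*\le C\sigma r^{-s/\nu-\eta}(t-r)^{-d/(2\nu)}.$$

Use this bound together with (B.5) for $r\le t/2$, and (B.5) alone for $r>t/2$. For all $0<r<t$ we get

$$\|P_{t-r}\Xi_r\|_*\le Cr^{-\eta}\min\{1,\ \sigma r^{-s/\nu}t^{-d/(2\nu)}\}.$$

Since $\min(1,z)\le z^\theta$ and $\eta+\theta s/\nu<1$,

$$\Gamma(t):=\int_0^t\|P_{t-r}\Xi_r\|_*\,dr\le C\sigma^\theta t^{1-\eta-\theta q/(2\nu)}.$$

Because $2\eta+\theta q/(2\nu)<2$, it follows that

$$\int_0^Tt^{-\eta}\Gamma(t)\,dt+\sup_{T/2\le t\le T}\Gamma(t)\lesssim E_m. \tag{B.6}$$

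*Stability.* Put $w_t=\widehat h_t-h_t-\zeta_t$. Then

$$w_t=\int_0^tP_{t-r}[\Psi_r(h_r+\zeta_r+w_r)-\Phi(h_r)]\,dr,$$

which is bounded in $H$ by (B.2). Let $I(t)=\int_0^tr^{-\eta}\|w_r\|_*\,dr$. Equations (B.2)–(B.4) give

$$\|w_t\|_*\le\Gamma(t)+CE_m+CI(t).$$

Multiply by $t^{-\eta}$, integrate, and apply (B.6) and Gronwall's inequality. This gives $I(T)\lesssim E_m$, and hence $\|w_t\|_*\lesssim E_m$ on $[T/2,T]$.

*Smoothing.* On $[T/2,T]$, each of $\zeta_r,\Xi_r,\varrho_r$ is $O(\sigma)$ in $\|\cdot\|_*$. On that interval we therefore have

$$\|\widehat h_r-h_r\|_*+\|\Psi_r(\widehat h_r)-\Phi(h_r)\|_*\lesssim E_m.$$

Apply Duhamel's formula from $T/2$ to $T$. The function $r\mapsto\|L^\gamma P_{T-r}\|$ is integrable because $\gamma<\nu$. This proves (B.1). ∎

*Proof of Proposition 4.1.* Use (3.2) with $\Psi_r=\Phi$. Since $q<2\nu$, we have $\int_0^T\|\zeta_r\|_*\,dr\lesssim\sigma$, so the equation is almost surely well posed. Gronwall's inequality gives $\sup_t\|w_t\|\le C\int_0^T\|\zeta_r\|\,dr$. The smoothing step then gives (B.1) with $\sigma$ in place of $E_m$. Lemma A.1 finishes the proof. ∎

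## C Hidden oscillations

Take integers $M\ge2$ and $N\ge1$, and divide $D$ into $N^d$ equal cubes, called cells. Put

$$K=2\pi M^2N,\qquad\delta=K^{-\nu}.$$

Each cell contains $M^2$ full periods of $\cos(Ky_1)$. Let $\Pi$ project onto the modes with $\pi|k|\le MN$. To a function $A$ that is constant on cells, associate the *packet*

$$f=\cos(Ky_1)\,\Pi A.$$

Constants in this appendix do not depend on $M$ or $N$.

**Lemma C.1 (Decay of a packet).** *The packet has mean zero and satisfies $\|f\|\le\|A\|$. It contains only modes with $|\lambda_k/K-1|\le1/M$. Moreover,*

$$\|P_tf\|\le e^{-t/(4\delta)}\|A\|,\qquad \int_0^\infty\|P_tf-e^{-t/\delta}A\cos(Ky_1)\|\,dt\le C\delta M^{-1/2}\|A\|. \tag{C.1}$$

*Proof.* By the product formula for cosines, each mode of $f$ has $\pi|k|$ within $MN$ of $K$. Thus $|\lambda_k-K|\le MN+1\le K/M$. In particular $\lambda_k^\nu\ge1/(4\delta)$, which gives the first bound in (C.1). The mean value theorem gives

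$$\|P_tf-e^{-t/\delta}f\|\le CM^{-1}(t/\delta)e^{-t/(4\delta)}\|A\|.$$

It remains to show $\|A-\Pi A\|\le CM^{-1/2}\|A\|$. Let $\vartheta(y)$ be the distance from $y$ to the cell boundaries, and put $\widetilde A=A\min(1,MN\vartheta)$. Then

$$\|A-\widetilde A\|^2\le\frac{2d}M\|A\|^2,\qquad \|(I-\Pi)\widetilde A\|^2\le\frac{\|\nabla\widetilde A\|^2}{(MN)^2}\le\frac{2d}M\|A\|^2.\qquad∎$$

**Lemma C.2 (Indistinguishable amplitudes).** *Let $F:\mathbb R\to\mathbb R$ be continuous, of at most linear growth, and not affine. There are probability densities $p_\pm$, with all moments finite and $\int Fp_+\ne\int Fp_-$, having the following property.*

*Let $A$ and $A'$ each have independent cell values, every value distributed as some mixture of $p_+$ and $p_-$. Let $f,f'$ be their packets. For $s\ge0$ and $\Lambda,\sigma>0$, the laws of $\Lambda L^{-s}f+\sigma\xi$ and $\Lambda L^{-s}f'+\sigma\xi$ are at total variation distance at most*

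$$CN^d\exp(-c\,\sigma^2K^{2s}N^d/\Lambda^2), \tag{C.2}$$

*where $c,C>0$ depend only on $F$ and $s$.*

*Proof.* The function $F$ is not a polynomial, so its distributional Fourier transform is not supported at the origin. Hence $\int Fg\ne0$ for some Schwartz function $g$ with $\widehat g\in C_c^\infty(\mathbb R\setminus\{0\})$. Passing to its real or imaginary part, we may take $g$ real. Since $\int g=0$, we can rescale $g$ so that its positive and negative parts are probability densities $p_\pm$. If $\varphi_v$ is the $N(0,v)$ density, then

$$\|(p_+-p_-)*\varphi_v\|_{L^1}\le C\|\widehat g(\omega)e^{-v\omega^2/2}\|_{H^1}\le Ce^{-cv}.$$

The same bound holds for the difference of any two mixtures of $p_\pm$.

Write $L^{-s}f=\mathsf QA$, where $\mathsf Q$ has finite rank and $\|\mathsf Q\|\le(K/2)^{-s}$ by Lemma C.1. Put $\sigma'=\sigma(K/2)^s/\Lambda$. The observation can be simulated from $A+\sigma'\xi'$, with $\xi'$ a white noise. To do so, apply $\Lambda\mathsf Q$ and add independent Gaussian noise of covariance $\sigma^2I-\sigma'^2\Lambda^2\mathsf Q\mathsf Q^*\succeq0$.

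In the experiment $A+\sigma'\xi'$, the cell averages are sufficient. They equal the cell values plus independent $N(0,\sigma'^2N^d)$ errors. Summing the one-cell bound over the $N^d$ cells gives (C.2). ∎

## D The lower bound for bounded reactions

A bounded nonconstant $\Phi$ is not affine, so we can fix $c\in\mathbb R$ with $\Phi''(c)\ne0$. Put $c_t=S_tc$ and $T=t_a-\tau$, and define

$$F(a)=\frac1{2\pi}\int_0^\infty\!\!\int_0^{2\pi}\big[\Phi(c+ae^{-t}\cos\phi)-\Phi(c)\big]\,d\phi\,dt,\qquad \mu(t)=\exp\int_t^T(\Phi'(c_r)-1)\,dr .$$

Then $|F(a)|\le\ell|a|$ and $F''(0)=\Phi''(c)/4\ne0$, so Lemma C.2 applies to $F$.

**Lemma D.1 (The trace of a packet).** *If $\|A\|\le\rho_1$, then $\|S_T(c+f)-c_T\|\le C\delta$ and*

$$\Big|\int_D\big(S_T(c+f)-c_T\big)-\mu(0)\,\delta\int_DF(A)\Big|\le C\delta\,(M^{-1/2}+\delta). \tag{D.1}$$

*The constant may depend on $\rho_1$, but not on $M$ or $N$.*

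*Proof.* Let $z_t=S_t(c+f)-c_t-P_tf$, so that

$$z_t=\int_0^tP_{t-r}[\Phi(c_r+P_rf+z_r)-\Phi(c_r)]\,dr.$$

By (C.1) and Gronwall's inequality, $\sup_{t\le T}\|z_t\|\le C\delta$. Since also $\|P_Tf\|\le C\delta$, the first claim follows.

The mean $\bar z_t=\int_Dz_t$ satisfies

$$\dot{\bar z}_t=(\Phi'(c_t)-1)\bar z_t+\int_D[\Phi(c_t+P_tf)-\Phi(c_t)]+O\big(\|P_tf\|\,\|z_t\|+\|z_t\|^2\big).$$

The remainder has time integral $O(\delta^2)$. Hence

$$\bar z_T=\int_0^T\mu(t)\int_D[\Phi(c_t+P_tf)-\Phi(c_t)]\,dy\,dt+O(\delta^2).$$

We make three replacements in this integral.

- Replacing $\mu(t)$ by $\mu(0)$ and $c_t$ by $c$ costs at most $C\int_0^Tt\|P_tf\|\,dt=O(\delta^2)$, since $\Phi'$ and $\Phi''$ are bounded.
- Replacing $P_tf$ by $e^{-t/\delta}A\cos(Ky_1)$ costs $O(\delta M^{-1/2})$, by (C.1).
- Extending the time integral to infinity costs $O(\delta e^{-T/\delta})=O(\delta^2)$.

Each cell contains whole periods of the cosine, so the resulting integral is exactly $\mu(0)\delta\int_DF(A)$. As $P_Tf$ has mean zero, (D.1) follows. ∎

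**Lemma D.2.** *For every $a\ge0$, the map $L^aS_T$ is bounded on bounded subsets of $H$.*

*Proof.* Since $\nu\le2$, subordination makes $P_t$ a contraction on $L^\infty$. It also maps $H$ into $L^\infty$ for $t>0$. As $\Phi$ is bounded, the solutions are uniformly bounded in $L^\infty$ on $[T/2,T]$.

Even reflection identifies $\operatorname{dom}L^a$ with the even functions in the periodic Sobolev space $H^a$. Moser's composition estimate (Bahouri, Chemin & Danchin, 2011, Chapter 2) therefore gives

$$\|L^a\Phi(h)\|\le C(a,\Phi,\|h\|_\infty)(1+\|L^ah\|).$$

By Duhamel's formula and (A.1), a bound on $\|L^ah_t\|$ over $[t_1,T]$ yields a bound on $\|L^{a+\nu/2}h_t\|$ over $[t_2,T]$, for $T/2\le t_1<t_2<T$. Iterate. ∎

*Proof of the lower bound in Theorem 3.1.* By Lemma A.1, only the third term remains. By Lemma 2.1, we may choose the state at time $\tau$ freely.

*Priors.* Take $p_\pm$ from Lemma C.2, and put $F_\pm=\int Fp_\pm$ and $g_0=|F_+-F_-|>0$. Under each sign, draw the cell values of $A$ independently from $p_\pm$, and condition on

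$$\|A\|\le\rho_1,\qquad\Big|\int_DF(A)-F_\pm\Big|\le g_0/8.$$

For a sufficiently large fixed $\rho_1$, these events have probability tending to one as $N\to\infty$. Set

$$h_\tau=c+f,\qquad x=-L^\gamma\big(S_T(c+f)-c_T\big).$$

The acquisition mean is then the constant $c_T$ for every draw under either prior.

*Admissibility.* The difference $S_T(c+f)-c_T$ is $O(\delta)$ in $H$, and it is bounded in every $\operatorname{dom}L^a$. By interpolation, $\|L^\beta x\|\to0$ uniformly as $N\to\infty$. Thus $x\in\mathcal X_\beta(R)$ for large $N$.

*Separation.* Fix $M$ so large that the right side of (D.1) is at most $\mu(0)\delta g_0/8$ for large $N$. Since $L$ fixes constants, $\int_Dx=-\int_D(S_T(c+f)-c_T)$. The values of $\int_Dx$ under the two priors therefore lie in intervals at distance at least $\mu(0)\delta g_0/2$.

*Indistinguishability.* Take $N=\lceil(C_1m\log m)^{1/q_Z}\rceil$. With $\Lambda=1$, $s=s_Z$ and $\sigma^2=m^{-1}$, we have $\sigma^2K^{2s}N^d\ge C_1\log m$ and $N^d\lesssim m\log m$. For large fixed $C_1$, the bound (C.2) tends to zero. Conditioning changes each law by $o(1)$.

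Thresholding $\int_D\widehat x$ midway between the two intervals gives a test whose error probabilities sum to at least $1-o(1)$. Whenever this test errs, $\|\widehat x-x\|\ge\mu(0)\delta g_0/4$. Hence $\mathcal R_{n,m}\gtrsim\delta^2\asymp(m\log m)^{-2\nu/q_Z}$, uniformly in $n$. ∎

## E Hidden jumps and total loss

### E.1 Proof of Proposition 4.3

Let $\Phi_\infty(a)=\ell_+a$ for $a\ge0$ and $\Phi_\infty(a)=\ell_-a$ for $a<0$. By (4.1) and the Lipschitz bound, for every $\epsilon>0$ there is $C_\epsilon$ with

$$|\Phi(a'+a)-\Phi(a')-\Phi_\infty(a)|\le\epsilon|a|+C_\epsilon+2\ell|a'|\qquad(a,a'\in\mathbb R). \tag{E.1}$$

Apply Lemma C.2 to

$$F(a)=\frac1{2\pi}\int_0^{2\pi}\Phi_\infty(a\cos\phi)\,d\phi=\frac{\ell_+-\ell_-}{\pi}\,|a|.$$

Put $F_\pm=\int Fp_\pm$ and $\bar F=(F_++F_-)/2$. Choose $\kappa>0$ with $\max_i\|b_i\|_\infty\le\kappa|F_+-F_-|/2$.

*Construction.* Fix $b=b_i$. For large $J$, take $M=\lceil\log J\rceil$ and $N_j=M^j$ for $1\le j\le J$. Let $K_j,\delta_j$ be the corresponding frequencies and time scales from Appendix C.

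Draw all cell values of $A_1,\dots,A_J$ independently. On a cell with centre $y_0$, use the mixture of $p_\pm$ under which $F$ has mean $\bar F+b(y_0)/\kappa$. The choice of $\kappa$ ensures that this mixture exists. With $f_j$ the packet of $A_j$, set

$$f^\sharp=\frac\kappa J\sum_{j=1}^J\delta_j^{-1}f_j,\qquad U_i^{(J)}=f^\sharp-\kappa\bar F .$$

*Proof of (i).* Scale $j$ has amplitude $\Lambda_j=\kappa K_j^\nu/J$. Since $d+2s\ge2\nu$,

$$\frac{\sigma^2K_j^{2s}N_j^d}{\Lambda_j^2}=\frac{\sigma^2J^2K_j^{d+2s-2\nu}}{\kappa^2(2\pi M^2)^d}\gtrsim J^2M^{-2d}.$$

To pass from one index $i$ to another, change the law of one scale at a time. Adding the other, independent scales cannot increase total variation. By (C.2), for some $c_1>0$ the total distance is at most

$$CJM^{Jd}\exp(-c_1J^2M^{-2d}),$$

which tends to zero.

*Proof of (ii).* Write $\approx$ when the difference of two processes tends to zero in the norm $\mathbb E\int_0^T\|\cdot\|\,dr$. The moments $\mathbb E\|A_j\|^2$ are uniformly bounded.

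Since $\delta_{j+1}=M^{-\nu}\delta_j$, the intervals $I_j=(\delta_jM^{-\nu/2},\delta_jM^{\nu/2})$ are disjoint. They lie in $(0,t_J)$, where $t_J=\delta_1M^{\nu/2}\to0$. Put

$$\psi_j(r)=\delta_j^{-1}e^{-r/\delta_j}\mathbf 1_{I_j}(r),\qquad W_j=A_j\cos(K_jy_1).$$

Then $\int\psi_j\to1$ uniformly in $j$, so (C.1) gives

$$P_rf^\sharp\approx G_r:=\frac\kappa J\sum_j\psi_j(r)W_j .$$

Let $\bar h_t=S_t(c+b)$. The process $G$ vanishes outside $(0,t_J)$, and $\mathbb E\int\|G_r\|\,dr\le C$. Use the Lipschitz property of $\Phi$, and then (E.1) on $(0,t_J)$. Letting first $J\to\infty$ and then $\epsilon\to0$, we obtain

$$\Phi(\bar h_r+P_rf^\sharp)-\Phi(\bar h_r)\approx\Phi_\infty(G_r)=\frac\kappa J\sum_j\psi_j(r)\Phi_\infty(W_j). \tag{E.2}$$

The equality holds because $\Phi_\infty$ is positively homogeneous and at most one $\psi_j(r)$ is nonzero.

We claim that for each fixed $t>0$,

$$\max_j\mathbb E\big\|P_t\big(\kappa\Phi_\infty(W_j)-\kappa\bar F-b\big)\big\|\to0. \tag{E.3}$$

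Let $\mathsf E_j$ be the projection that averages over the cells at scale $j$, so that $\mathsf E_j\Phi_\infty(W_j)=F(A_j)$. Since $N_j\ge M\to\infty$, the following hold uniformly in $j$.

- Compactness of $P_t$ gives $\|P_t(I-\mathsf E_j)\|\to0$.
- Independence of the cells gives $\mathbb E\|P_t(F(A_j)-\mathbb EF(A_j))\|^2\le CN_j^{-d}\|P_t\|_{\rm HS}^2\to0$.
- Uniform continuity of $b$ gives $\kappa\,\mathbb EF(A_j)\to\kappa\bar F+b$ uniformly on $D$.

Together these prove (E.3).

For fixed $t>0$ we also have $\sup_{r<t_J}\|P_{t-r}-P_t\|\to0$. Hence

$$\Gamma_J(t):=\mathbb E\Big\|\int_0^tP_{t-r}\Phi_\infty(G_r)\,dr-P_t(\kappa\bar F+b)\Big\|$$

tends to zero for each $t>0$. It is bounded uniformly in $J$ and $t$.

Finally, $z_t=S_t(c+U_i^{(J)})-P_tf^\sharp-\bar h_t$ solves

$$z_t=-P_t(\kappa\bar F+b)+\int_0^tP_{t-r}\big[\Phi(\bar h_r+P_rf^\sharp+z_r)-\Phi(\bar h_r)\big]\,dr.$$

By (E.2),

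$$\mathbb E\|z_t\|\le\Gamma_J(t)+o(1)+\ell\int_0^t\mathbb E\|z_r\|\,dr,$$

with $o(1)$ uniform in $t\le T$. Gronwall's inequality and dominated convergence give $\mathbb E\|z_T\|\to0$. Also $\mathbb E\|P_Tf^\sharp\|\le C\max_j\delta_j^{-1}e^{-T/(4\delta_j)}\to0$. This proves (ii). ∎

### E.2 Proof of Theorem 4.2

Let $x_\pm=\pm R$, viewed as constant functions in $\mathcal X_\beta(R)$. Call a schedule *blind* if, for every $\epsilon>0$, there are priors $\pi_\pm$ on the earliest observed state such that the data laws under $(x_+,\pi_+)$ and $(x_-,\pi_-)$ are within $\epsilon$ in total variation.

For any estimator, $\|\widehat x-x_+\|^2+\|\widehat x-x_-\|^2\ge2R^2$. Its average risk under these two priors is therefore at least $R^2(1-\epsilon)$. By Lemma 2.1 and the estimator $\widehat x=0$, a blind schedule has minimax risk exactly $R^2$. We prove blindness by induction on the number of early calibrations.

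*No early calibration.* If there is no calibration at all, take $h_{t_a}=-x_\pm$. Both acquisition means vanish.

Otherwise let $T>0$ be the time from $t_a$ to the first calibration. Apply Proposition 4.3 with $s=s_Y$, $\sigma=n^{-1/2}$ and $b_\pm=x_\pm$, and set

$$h_{t_a}=-x_\pm+U_\pm^{(J)}.$$

The acquisition mean is $L^{-s_Y}U^{(J)}_\pm$. By part (ii) with $c=-x_\pm$, the state at the first calibration converges in mean to $S_T0$ under both signs. Each joint law is thus within $o(1)$ of the product of its $Y$-marginal and one fixed law for the calibrations. By part (i), the two $Y$-marginals are within $o(1)$ of each other.

*Adding an earlier calibration.* Take a blind schedule and add a calibration, at noise level $\sigma$, a time $T>0$ before its first observation. Fix $\epsilon>0$.

The data law is Lipschitz in the state, $H$ is separable, and $S_T(C(\overline D))$ is dense by Lemma 2.1. We may therefore choose the priors $\pi_\pm$ for the old schedule to be supported on finitely many points $S_Tb_1,\dots,S_Tb_p$, with each $b_i$ continuous.

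Apply Proposition 4.3 to these $b_i$ with $s=s_Z$. Define the new priors by drawing $i$ from $\pi_\pm$ and taking $U_i^{(J)}$ as the state at the new calibration time.

Fix $i$ and a sign. By part (ii) with $c=0$, the joint data law is within $o(1)$ of the product of the law of the new observation and the old data law at $(x_\pm,S_Tb_i)$. By part (i), the first factor is within $o(1)$ of a law that depends on neither $i$ nor the sign. Averaging over $i$ shows that the two new data laws are within $\epsilon+o(1)$ of each other. Hence the enlarged schedule is blind. ∎
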